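# THE MINIMAX RISK FOR THE MIXING DENSITY OF A POWER SERIES MIXTURE WITH IRREGULAR OR VANISHING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a mixture of power series distributions whose parameter lies in a known interval $[0,\alpha]$. The mixing density is to be estimated at an interior point $a$ where it is smooth of order $s$. The coefficients of the series may vanish or oscillate arbitrarily, subject to a growth condition that is automatic when the series converges at $\alpha$. We show that the minimax squared error risk tends to zero if and only if the reciprocals of the positive indices with nonzero coefficients have an infinite sum. In that case the risk equals $\sigma_n^{-2s}$ up to a power of $\log\sigma_n$, where $\sigma_n$ is computed from a set of indices maximizing a Cauchy determinant. Its exact asymptotic form is obtained outside a set of points whose measure tends to zero, and at every point under the coefficient condition of Loh (1992). For Poisson distributions restricted to zero and the primes, the risk is asymptotic to a constant multiple of $(\log\log n/\log n)^{2s\sqrt{a/\alpha}}$.

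*AMS subject classifications.* Primary 62G07; Secondary 62C20, 41A30.

*Key words and phrases.* Blaschke product, minimax risk, mixing density, Müntz polynomial, power series distribution.

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are independent copies of a count $X$ with

$$P(X=j)=\int_0^\alpha x^j\phi(x)\psi(j)\,dG(x),\qquad j=0,1,2,\ldots. \tag{1}$$

The number $\alpha\in(0,\infty)$ and the coefficients $\psi(j)\ge0$ are known, $\psi(0)>0$, and $1/\phi(x)=\sum_j\psi(j)x^j$ is finite for $x<\alpha$. The probability distribution $G$ on $[0,\alpha]$ is unknown. If the series diverges at $\alpha$, we put $\phi(\alpha)=0$ and require $G(\{\alpha\})=0$. Write $S=\{j\ge1:\psi(j)>0\}$.

Our upper bounds need no further assumption on the model. For the lower bounds we assume that

$$\psi(j)\alpha^j\le C(1+j)^b,\qquad j\ge0, \tag{2}$$

for some constants $C$ and $b\ge0$. This holds whenever $\phi(\alpha)>0$.

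EXAMPLE 1 (Classical families). The Poisson family has $\psi(j)=1/j!$, with any $\alpha$. The negative binomial family has $\psi(j)=\binom{j+r-1}{j}$ and the logarithmic series family has $\psi(j)=1/(j+1)$, both with $\alpha=1$. All three satisfy (2).

EXAMPLE 2 (Restricted Poisson family). Given any set $S$ of positive integers, let $\psi(j)=1/j!$ on $S\cup\{0\}$ and $\psi(j)=0$ elsewhere. The components of (1) are then Poisson laws conditioned to lie in $S\cup\{0\}$. Again (2) holds.

Fix $s,M>0$ and an interval $I=[a-\delta,a+\delta]\subset(0,\alpha)$, and let $d$ be the largest integer less than $s$. Let $\mathcal G$ consist of those $G$ which have on $I$ a density $g$ satisfying

$$|g(x)-P(x-a)|\le M|x-a|^s,\qquad x\in I, \tag{3}$$

for some polynomial $P$ of degree at most $d$. Conditions of this form were used by Sacks and Ylvisaker (1981). Outside $I$, the distribution $G$ is unrestricted. We study

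$$R_n=\inf_{\hat g_n}\sup_{G\in\mathcal G}E[\hat g_n-g(a)]^2 .$$

Loh (1992) treated $s=1$. He proved that $R_n=O(1/\log n)$ if $\inf_j j!\psi(j)>0$, and that polynomial rates are unattainable. Zhang (1995) found the optimal order $(\log n)^{-2s}$ when the coefficients are bounded below by a geometric sequence, and nearly optimal bounds when they are bounded below by a geometric sequence divided by a power of $j!$. Loh and Zhang (1996, 1997) studied global losses and orthogonal polynomial estimators.

For Poisson mixtures under integrated squared error, Hengartner (1997) obtained the order $(\log\log n/\log n)^{2s}$ on Sobolev classes. Roueff and Rydén (2005) developed a general theory of projection estimators and proved asymptotic minimax efficiency over certain classes in the Poisson case. Han, Miao and Shen (2023) gave related bounds under Wasserstein loss.

Where the upper and lower bounds in these papers match, they rest on a lower bound for all the coefficients. Our aim is to determine $R_n$ without such a condition. The difficulty is to decide which of the probabilities $P(X=j)$ carry usable information, since this depends on the spacing of the indices as well as on the sizes of the coefficients. We select them by maximizing a determinant. The selected set defines a frequency $\sigma_n=\sigma_n(a)$, and it yields both the estimator and the least favorable alternatives.

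Under (2), we prove that $R_n\to0$ exactly when $\sum_{j\in S}1/j=\infty$. In that case $R_n$ is within a power of $\log\sigma_n$ of $\sigma_n^{-2s}$ at every $a$. Moreover

$$R_n\sim\kappa_s^2M^2(a/\sigma_n)^{2s} \tag{4}$$

for $a$ outside a set whose Lebesgue measure tends to zero, where $\kappa_s$ depends only on $s$. No exceptional set is needed under Loh's condition, or under the weaker condition $\psi(j)\ge\exp(-Cj^\gamma)$, $j\geq 1$, with $\gamma<2$. Example 2 with $S$ the set of primes shows that the exponent in the rate can depend on $a$.

Several of the tools are borrowed. Band-limited kernels were used for this problem by Loh (1992) and Zhang (1995). The pairing of linear estimators with two-point lower bounds follows Donoho and Liu (1991), and exact constants under dominating bias are known in deconvolution from Butucea and Tsybakov (2004). The divergence condition is that of Müntz's theorem; see Sapatinas (1995) for identifiability of (1).

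Blaschke products are standard in Müntz approximation [Ganelius and Newman (1976), Borwein and Erdélyi (1995)] and in the theory of widths [Fisher and Micchelli (1980)]. An equation like the one defining $\sigma_n$ occurs as a stationary phase condition in Stefánsson (2010). Our selection rule is a discrete analogue of weighted Fekete points [Saff and Totik (1997)] and of the maximal volume principle [Goreinov and Tyrtyshnikov (2001)].

Section 2 constructs the estimator and bounds its risk. Section 3 proves the lower bound. Section 4 combines them into the main result, Theorem 3, and evaluates it in examples. Three technical lemmas are proved in the Appendix.

## 2 A Müntz kernel estimator

Put $t(x)=\log(\alpha/x)$, $t_0=t(a)$, and

$$p_j=\psi(j)\alpha^j,\qquad q_j=\alpha^{-1}\int_0^\alpha x^j\phi(x)\psi(j)\,dx .$$

Thus $(q_j)$ is the law of $X$ when $G$ is uniform. Since $\phi\le1/\psi(0)$, both $q_j$ and $P(X=j)$ are at most $p_j/\psi(0)$.

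For a finite collection $\Gamma$ of positive integers, with repetitions allowed, define

$$B_\Gamma(z)=\prod_{\lambda\in\Gamma}\frac{\lambda-z}{\lambda+z},\qquad T_\Gamma(\sigma)=\sum_{\lambda\in\Gamma}\frac{2\lambda}{\lambda^2+\sigma^2}.$$

We call the intervals $[2^k,2^{k+1})$, $k\ge0$, *blocks*. Two points $\lambda,\mu$ of one block satisfy $|\lambda-\mu|/(\lambda+\mu)\le1/3$. If $\Gamma$ has at most $L$ points in each block, then

$$T_\Gamma(\sigma)\le L\sum_{k\ge0}\min(2^{k+2}\sigma^{-2},\,2^{1-k})\le12L/\sigma. \tag{5}$$

**Lemma 1** *For each $n\ge1$ there is a finite set $\Lambda_n\subset S$ such that*

$$nq_jB_{\Lambda_n\setminus\{j\}}(j)^2\ge1\qquad\text{for all }j\in\Lambda_n, \tag{6}$$

$$nq_jB_{\Lambda_n}(j)^2\le1\qquad\text{for all }j\ge1. \tag{7}$$

PROOF. Among the subsets $\Lambda$ of the finite set $\{j\ge1:nq_j\ge1\}$, choose one maximizing

$$D(\Lambda)=\prod_{j\in\Lambda}nq_j\prod_{j,k\in\Lambda,\ j<k}\Big(\frac{k-j}{k+j}\Big)^2,\qquad D(\emptyset)=1 .$$

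For $j\notin\Lambda$ we have $D(\Lambda\cup\{j\})=D(\Lambda)\,nq_jB_\Lambda(j)^2$. Deleting an index cannot increase $D$, which gives (6). Adding one cannot increase $D$, which gives (7) when $j\notin\Lambda_n$ and $nq_j\ge1$. The remaining cases of (7) are trivial. □

REMARK. The quantity $D(\Lambda)$ is the Cauchy determinant $\det[2n(jkq_jq_k)^{1/2}/(j+k)]_{j,k\in\Lambda}$. Only (6) and (7) are used below, so it suffices to add or delete single indices until $D$ no longer increases.

Fix any sets $\Lambda_n$ as in Lemma 1 and write $T_n=T_{\Lambda_n}$. Positive constants $c,C$ may depend on $\psi,\alpha,a,\delta,s,M$ and on a fixed $\varepsilon$. They never depend on $n$, $\sigma$, $G$ or the choice of $\Lambda_n$.

Write $k^*(\xi)=\int e^{-i\xi y}k(y)\,dy$. Let $\mathcal K$ be the set of real continuous $k$ such that $\int(1+|y|^s)|k|<\infty$, $k^*$ vanishes outside $[-1,1]$, and $\int y^mk=\delta_{m0}$ for $0\le m\le d$. Define

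$$\kappa_s=\inf_{k\in\mathcal K}\int|y|^s|k(y)|\,dy. \tag{8}$$

For a smooth function $v$, let $P_v$ be its Taylor polynomial of degree $d$ at $0$, and put $[v]=\sup_{y\ne0}|v(y)-P_v(y)|/|y|^s$.

**Lemma 2** *We have $0<\kappa_s<\infty$. For each $\varepsilon\in(0,1)$ there are real Schwartz functions $k_0,\ldots,k_d$ and $v$ such that*

(i) *$k_l^*$ has compact support in $(-1,1)$, $\int y^mk_l=\delta_{lm}$ for $0\le l,m\le d$, and $\int|y|^s|k_0|\le(1+\varepsilon)\kappa_s$;*

(ii) *$v^*$ has compact support disjoint from $[-1,1]$, $[v]<1$, and $v(0)>(1-\varepsilon)\kappa_s$.*

Let $\mathcal Lf(z)=\int e^{-zt}f(t)\,dt$. Since $(\lambda-z)/(\lambda+z)=-1+2\lambda/(\lambda+z)$, the function $B_\Gamma$ is the Laplace transform of a finite real measure on $[0,\infty)$. Let $\mathcal B_\Gamma$ denote convolution with this measure. As $|B_\Gamma|=1$ on the imaginary axis, $\mathcal B_\Gamma$ is unitary for each Sobolev norm

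$$\|f\|_{H^m}=\Big(\sum_{l\le m}\|f^{(l)}\|_2^2\Big)^{1/2}$$

on the real line. Recall that $\|f^{(l)}\|_\infty\le\|f\|_{H^m}$ for $l<m$.

The idea of the construction is that $\mathcal B_\Gamma$ delays an oscillation of frequency $\sigma$ by the time $T_\Gamma(\sigma)$. A short wave near $t_1$ is therefore approximately the image of a wave near $t_1-T_\Gamma(\sigma)$. If the latter lies on the negative half-line, its image on $t\ge0$ is a combination of the functions $e^{-jt}=(x/\alpha)^j$, $j\in\Gamma$, whose integrals against $\phi\,dG$ have unbiased estimators. If it lies on the positive half-line, the Laplace transform of its image vanishes on $\Gamma$. The next lemma makes both cases precise, uniformly in $\Gamma$.

**Lemma 3** *Let $0<\eta\le1/4$, let $m\ge1$ be an integer, and let $k(y)=\int e^{i\xi y}d\nu(\xi)$ be real, where $\nu$ is a complex measure with compact support. For $1\le L\le\sigma$ and real $t_1$, put*

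$$w(t)=k(\sigma(t-t_1))\exp\{-\sigma^2(t-t_1)^2/(2L)\}. \tag{9}$$

*Suppose that one of the following holds:*

(i) *$\nu$ is supported in $|\xi|\le1-3\eta$, and $T_\Gamma(\sigma)\ge t_1+L/\sigma$;*

(ii) *$\nu$ is supported in $|\xi|\ge1+3\eta$, and $T_\Gamma(\sigma)\le t_1-L/\sigma$.*

*Then there is a real $f\in H^m$, vanishing on $[-1/\sigma,\infty)$ in case* (i) *and on $(-\infty,1/\sigma]$ in case* (ii), *such that*

$$\|f\|_2\le C,\qquad \|w-\mathcal B_\Gamma f\|_{H^m}\le C\sigma^me^{-\eta^2L}. \tag{10}$$

*Here $C$ depends only on $\nu$, $\eta$ and $m$.*

Lemmas 2 and 3 are proved in the Appendix. We set $w(\infty)=0$.

**Proposition 1** *Let $w$ be as in (9), with $L$ an integer and $\nu$ supported in $|\xi|\le1-3\eta$. If $T_n(\sigma)\ge t_1+13L/\sigma$, there is a function $U$, vanishing outside $\Lambda_n$, such that for every $G$,*

$$E\Big[\frac{U(X_1)+\cdots+U(X_n)}n-\int w(t(x))\phi(x)\,dG(x)\Big]^2\le C\sigma^2e^{-2\eta^2L}.$$

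*Here $C$ depends only on $\nu$, $\eta$ and $\psi(0)$.*

PROOF. From each block delete $L$ points of $\Lambda_n$, or all of them if there are fewer. Call the remaining set $\Gamma$. By (5), $T_\Gamma(\sigma)\ge t_1+L/\sigma$. Each $j\in\Gamma$ shares its block with $L$ deleted points, so (6) gives

$$B_{\Gamma\setminus\{j\}}(j)^{-2}\le9^{-L}nq_j. \tag{11}$$

Take $f$ from Lemma 3(i) with $m=1$. The poles of $B_\Gamma$ are simple, with residue $2j/B_{\Gamma\setminus\{j\}}(j)$ at $-j$. Since $f$ vanishes on $[-1/\sigma,\infty)$, partial fractions give, for $t\ge0$,

$$\mathcal B_\Gamma f(t)=\sum_{j\in\Gamma}\beta_je^{-jt},\qquad \beta_j=\frac{2j}{B_{\Gamma\setminus\{j\}}(j)}\int_{-\infty}^{-1/\sigma}e^{ju}f(u)\,du .$$

By (11) and the Cauchy–Schwarz inequality, $\beta_j^2\le C9^{-L}nq_j\,je^{-2j/\sigma}$.

Set $U(j)=\beta_j/p_j$ on $\Gamma$ and $U(j)=0$ elsewhere. By (1),

$$EU(X)=\int(\mathcal B_\Gamma f)(t(x))\phi(x)\,dG(x),$$

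so (10) bounds the absolute bias by $C\sigma e^{-\eta^2L}$. The variance is at most

$$n^{-1}\sum_{j\in\Gamma}\beta_j^2p_j^{-2}P(X=j)\le C9^{-L}\sum_{j\ge1}je^{-2j/\sigma}\le C\sigma^29^{-L}.$$

Since $9^{-L}\le e^{-2\eta^2L}$, the result follows. □

**Theorem 1** *Let $\varepsilon\in(0,1)$. There are constants $A,C,\sigma_*$ such that the following hold for all $n\ge1$ and $\sigma\ge\sigma_*$.*

(i) *If $T_n(\sigma)\ge t_0+A(\log\sigma)/\sigma$, then $R_n\le(1+\varepsilon)\kappa_s^2M^2(a/\sigma)^{2s}$.*

(ii) *If $T_n(\sigma)\ge t_0-1/\sigma$, then $R_n\le C(\log\sigma/\sigma)^{2s}$.*

*Each bound is attained by the sample mean of a function vanishing outside $\Lambda_n$.*

PROOF. All limits below are taken as $\sigma\to\infty$, and they are uniform in $n$ and $G$. In both parts let $L=\lceil(s+3)\eta^{-2}\log\sigma\rceil$. We choose $\eta$, a bandwidth $h$ and kernels $K_0,\ldots,K_d$ as follows.

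For (i), take $k_l$ from Lemma 2, and take $\eta\le1/4$ so small that each $k_l^*$ is supported in $|\xi|\le1-3\eta$. Put $h=1/\sigma$ and $K_l(y)=k_l(y)e^{-y^2/(2L)}$. Choose $A$ so that $A\log\sigma\ge13L$ for large $\sigma$. Then $K_l((t-t_0)/h)$ has the form (9) with $t_1=t_0$.

For (ii), put $\eta=1/4$ and $h=14L/\sigma$, and let $K_l$ be the normal density with mean $-l-1$ and variance $1/(196L)$. Then $K_l((t-t_0)/h)$ is $14(L/2\pi)^{1/2}$ times the function (9) with $k\equiv1$ and $t_1=t_0-(l+1)h$.

In both cases $T_n(\sigma)\ge t_1+13L/\sigma$. Hence Proposition 1 gives estimators $\hat\theta_l$ of

$$\theta_l=\frac1{ah\phi(a)}\int K_l\Big(\frac{t(x)-t_0}h\Big)\phi(x)\,dG(x)$$

with root mean squared error at most $C\sigma^2e^{-\eta^2L}\le C\sigma^{-s-1}=o(h^s)$.

The part of $\theta_l$ coming from $x\notin I$ is $O(\sigma e^{-c\sigma^2/L})=o(h^s)$. On $I$, substitute $x=ae^{-hy}$, and write

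$$z(y)=\frac{1-e^{-hy}}h,\qquad \varrho(y)=\frac{e^{-hy}\phi(ae^{-hy})}{\phi(a)},$$

with $\varrho(y)=0$ when $ae^{-hy}\notin I$. Then $x-a=-ahz(y)$ and

$$\theta_l=\int K_l(y)\varrho(y)g(ae^{-hy})\,dy+o(h^s).$$

Here $\varrho\le C$, and $|z(y)|\le C|y|$ wherever $\varrho\ne0$. Also $\varrho\to1$ and $z(y)\to y$ locally uniformly. The matrix with entries $\int K_l\varrho z^m$, $0\le l,m\le d$, therefore tends to the identity in case (i), and to the invertible Vandermonde matrix $((-l-1)^m)$ in case (ii). For large $\sigma$ there are thus bounded numbers $c_l$ with

$$\sum_lc_l\int K_l\varrho z^m=\delta_{m0},\qquad 0\le m\le d,$$

and $c_l\to\delta_{l0}$ in case (i).

Define $\hat g_n=\sum_lc_l\hat\theta_l$. The polynomial in (3) contributes exactly $P(0)=g(a)$ to $\sum_lc_l\theta_l$. Hence

$$\{E[\hat g_n-g(a)]^2\}^{1/2}\le M(ah)^s\int\Big|\sum_lc_lK_l\Big|\varrho|z|^s\,dy+o(h^s).$$

The integral tends to $\int|y|^s|k_0|$ in case (i) and is bounded in case (ii). Applying Lemma 2 with a smaller $\varepsilon$ completes the proof. □

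## 3 Lower bounds

Property (6) controlled the variance of the estimator. We now use property (7) to construct two mixing densities that the sample cannot distinguish.

**Theorem 2** *Assume (2) and let $\varepsilon\in(0,1)$. There are constants $A,\sigma_*$ such that, for all $n\ge1$ and $\sigma\ge\sigma_*$ with $T_n(\sigma)\le t_0-A(\log\sigma)/\sigma$,*

$$R_n\ge(1-\varepsilon)\kappa_s^2M^2(a/\sigma)^{2s}.$$

PROOF. Limits are again taken as $\sigma\to\infty$, uniformly in $n$. By (2),

$$1/\phi(x)=\sum_jp_je^{-jt(x)}\le C\tau^{b+1}\qquad\text{if }\tau\ge1\text{ and }t(x)\ge1/\tau. \tag{12}$$

We have $q_j=p_j\int_0^\infty e^{-(j+1)t}\phi(\alpha e^{-t})\,dt$. Restricting the integral to $t\ge1/(j+1)$ gives

$$p_j\le C(1+j)^{b+2}q_j. \tag{13}$$

*The perturbation.* Take $v$ from Lemma 2, and take $\eta\le1/4$ such that $v^*$ is supported in $|\xi|\ge1+3\eta$. Put $L=\lceil(b+d+3)\eta^{-2}\log\sigma\rceil$, and choose $A$ so that $A\log\sigma\ge14L$ for large $\sigma$. Let $\Gamma$ consist of the numbers $j+1$, $j\in\Lambda_n$, together with $L$ copies of each of the numbers $1,2,4,\ldots$ not exceeding $\sigma^2$.

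The function $\lambda\mapsto2\lambda/(\lambda^2+\sigma^2)$ increases from $0$ to $1/\sigma$ and then decreases. Shifting $\Lambda_n$ by one therefore raises $T_n(\sigma)$ by at most $1/\sigma$. With (5), this gives

$$T_\Gamma(\sigma)\le T_n(\sigma)+13L/\sigma\le t_0-L/\sigma .$$

Apply Lemma 3(ii) with $k=v$, $t_1=t_0$ and $m=d+2$, and put $u=\mathcal B_\Gamma f$. Then $u$ vanishes on $(-\infty,1/\sigma]$ and

$$\|u-w\|_{H^{d+2}}\le C\sigma^{-b-1}. \tag{14}$$

Define, for $0<x<\alpha$,

$$\Delta(x)=M(a/\sigma)^s\,\frac{\phi(a)}{\phi(x)}\,u(t(x)).$$

On $I$, both $1/\phi$ and $w(t(x))$ are bounded. Outside $I$ we have $|w(t(x))|\le Ce^{-c\sigma^2/L}$. Hence (12) and (14) show that $\|\Delta\|_\infty\le C\sigma^{-s}$.

*Its effect on the data.* Put

$$\pi_j=\int_0^\alpha x^j\phi(x)\psi(j)\Delta(x)\,dx=\alpha M\phi(a)(a/\sigma)^sp_jB_\Gamma(j+1)\,\mathcal Lf(j+1).$$

Since $1\in\Gamma$, we have $\pi_0=0$. Let $j\ge1$. The Cauchy–Schwarz inequality gives $|\mathcal Lf(j+1)|\le Ce^{-(j+1)/\sigma}$. The shifted points contribute to $|B_\Gamma(j+1)|$ the factor

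$$\prod_{\lambda\in\Lambda_n}\frac{|\lambda-j|}{\lambda+j+2}\le|B_{\Lambda_n}(j)|.$$

If $j+1\le\sigma^2$, the powers of two contribute at most $3^{-L}$. Otherwise they contribute at most $1$, and $e^{-(j+1)/(2\sigma)}\le e^{-\sigma/2}\le3^{-L}$ for large $\sigma$. In either case,

$$|\pi_j|\le C\sigma^{-s}3^{-L}p_j|B_{\Lambda_n}(j)|e^{-j/(2\sigma)}.$$

It follows from (7) and (13) that

$$n\sum_{j\in S}\frac{\pi_j^2}{q_j}\le C\sigma^{-2s}9^{-L}\sum_j(1+j)^{2b+4}e^{-j/\sigma}\le C\sigma^{-2s-1}. \tag{15}$$

Let $\bar\Delta=\int_0^\alpha\Delta=\sum_j\pi_j$. By (15) and the Cauchy–Schwarz inequality, $\bar\Delta=o(\sigma^{-s})$. For large $\sigma$ the functions

$$g_\pm=\alpha^{-1}\pm(\Delta-\bar\Delta/\alpha)$$

are therefore probability densities on $(0,\alpha)$. The corresponding laws of $X$ are $q_j\pm(\pi_j-\bar\Delta q_j)$. Each has chi-square divergence $\chi^2=\sum_{j\in S}\pi_j^2/q_j-\bar\Delta^2$ from $(q_j)$. For the whole sample the divergence is $(1+\chi^2)^n-1$, which tends to zero by (15). Hence the total variation distance $\mathrm{TV}$ between the two laws of the sample tends to zero.

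*Membership of $\mathcal G$.* For $x=a(1-z/\sigma)\in I$, write $\Delta(x)=M(a/\sigma)^sV(z)$. We have $\sigma(t(x)-t_0)=-\sigma\log(1-z/\sigma)$, and $\phi$ is smooth and positive on $I$. Thus (9) and (14) show that $F=V-v$ is uniformly bounded, and that it tends to zero on compact sets together with its first $d+1$ derivatives.

Fix $Z\ge1$. Since $s\le d+1$, Taylor's theorem shows that $|F-P_F|/|z|^s\to0$ uniformly on $0<|z|\le Z$. For $|z|>Z$, this ratio is at most $CZ^{d-s}$. Since $d<s$ and $[v]<1$, we obtain $|V-P_V|\le|z|^s$ on the whole range of $z$ when $\sigma$ is large. As $|z|=\sigma|x-a|/a$, both $g_+$ and $g_-$ satisfy (3).

*The two-point bound.* Put $\theta=[g_+(a)-g_-(a)]/2=M(a/\sigma)^s[v(0)+o(1)]$. Any estimator satisfies

$$\tfrac12[\hat g_n-g_+(a)]^2+\tfrac12[\hat g_n-g_-(a)]^2\ge\theta^2 .$$

Summing against the minimum of the two probability functions of the sample gives $R_n\ge\theta^2(1-\mathrm{TV})$. Applying Lemma 2 with a smaller $\varepsilon$ completes the proof. □

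## 4 The minimax risk

The function $T_n(\sigma)+1/\sigma$ decreases strictly from $\infty$ to $0$. Define $\sigma_n=\sigma_n(a)$ and $N_n=N_n(a)$ by

$$\sum_{j\in\Lambda_n}\frac{2j}{j^2+\sigma_n^2}+\frac1{\sigma_n}=\log\frac\alpha a,\qquad N_n=\sum_{j\in\Lambda_n}\frac{j\sigma_n^3}{(j^2+\sigma_n^2)^2}. \tag{16}$$

Thus $N_n$ is a weighted count of the selected indices, with most weight on those comparable to $\sigma_n$. Neither quantity depends on $s$, $M$ or $\delta$. The following lemma is proved in the Appendix.

**Lemma 4** (i) *If $j\ge1$, $\omega\ge\max(\sigma_n,2j)$ and $\log(nq_j)>4j\log(4\omega/j)+6jt_0$, then $j\in\Lambda_n$.*

(ii) *A block containing $j\in\Lambda_n$ contains at most $1+\log(nq_j)$ points of $\Lambda_n$. Consequently $\sigma_n=O(\log n)$.*

(iii) *If $\{1,\ldots,J\}\subset\Lambda_n$, then $\sigma_n\ge cJ$ and $N_n\ge cJ^2/\sigma_n$.*

**Theorem 3** *Assume (2). If $\sum_{j\in S}1/j<\infty$, then $\inf_nR_n>0$. If $\sum_{j\in S}1/j=\infty$, then $\sigma_n\to\infty$ and the following hold.*

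(i) *For every $a$ and all large $n$,*

$$c(\sigma_n\log\sigma_n)^{-2s}\le R_n\le C(\log\sigma_n/\sigma_n)^{2s}.$$

(ii) *Along any sequence of sample sizes for which $N_n/\log\sigma_n\to\infty$,*

$$R_n=(1+o(1))\,\kappa_s^2M^2(a/\sigma_n)^{2s}.$$

(iii) *There are sets $E_n\subset(0,\alpha)$, not depending on $s$, $M$ or $\delta$, whose Lebesgue measure tends to zero, such that for each $a$ the formula in* (ii) *holds as $n\to\infty$ through those $n$ with $a\notin E_n$.*

PROOF. If the sum converges, then $\sup_nT_n(\sigma)\le\sum_{j\in S}2j/(j^2+\sigma^2)$, which tends to zero as $\sigma\to\infty$. A single $\sigma$ therefore satisfies the hypothesis of Theorem 2 for all $n$.

Now let the sum diverge, and suppose that $\sigma_n\le\omega$ along a subsequence. By Lemma 4(i), each fixed $j\in S$ eventually belongs to $\Lambda_n$ along that subsequence. Then $T_n(\omega)\to\infty$, contradicting $T_n(\omega)\le t_0$. Hence $\sigma_n\to\infty$.

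The upper bound in (i) is Theorem 1(ii) with $\sigma=\sigma_n$. For the lower bound take $\sigma=2A\sigma_n\log\sigma_n$, with $A$ from Theorem 2. For large $n$,

$$T_n(\sigma)\le t_0-1/\sigma_n\le t_0-A(\log\sigma)/\sigma,$$

so that theorem applies.

For (ii), let $1/2\le r\le2$. The difference

$$T_n(r\sigma_n)-T_n(\sigma_n)=(1-r^2)\sum_{j\in\Lambda_n}\frac{2j\sigma_n^2}{(j^2+\sigma_n^2)(j^2+r^2\sigma_n^2)}$$

has the sign of $1-r$ and modulus at least $|1-r^2|N_n/(2\sigma_n)$. So $\sigma=r\sigma_n$ eventually satisfies the hypothesis of Theorem 1(i) for each fixed $r<1$, and that of Theorem 2 for each fixed $r>1$. Let $r\to1$ and $\varepsilon\to0$.

For (iii), let $E_n=\{a:N_n(a)\le\log^2\sigma_n(a)\}$. In view of (ii), only its measure has to be estimated. By (16), $a$ is an increasing function of $\sigma_n(a)$, with derivative $a(4N_n+1)/\sigma_n^2$. Hence, for any $a_0\in(0,\alpha)$, the measure of $E_n$ is at most

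$$a_0+\alpha\int_{\sigma_n(a_0)}^\infty\frac{4\log^2\sigma+1}{\sigma^2}\,d\sigma .$$

Let $n\to\infty$ and then $a_0\to0$. □

REMARK. Theorem 3 leaves the logarithmic gap in (i) open when $N_n/\log\sigma_n$ stays bounded. The constant $\kappa_s$ is determined by (8); we do not give a closed form for it.

The next result removes the exceptional set for two wide classes of families. The first class allows arbitrary oscillation of the coefficients above a lower envelope.

**Corollary 1** *Assume (2) and $\psi(j)>0$ for all $j$. Then (4) holds at every $a\in(0,\alpha)$ in each of the following cases.*

(i) *$\psi(j)\ge\exp(-Cj^\gamma)$ for all $j\ge1$ and some $\gamma<2$. This includes the case $\inf_jj!\psi(j)>0$, in which moreover $\sigma_n\ge c\log n/\log\log n$ for large $n$.*

(ii) *The sequence $(q_j)$ is eventually nonincreasing. In this case $\sigma_n$ is of the same order as $m_n=\max\{j:nq_j\ge e^j\}$.*

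PROOF. (i) We may assume $\gamma>1$. Integration over $[\alpha/4,\alpha/2]$ gives $q_j\ge c\psi(j)(\alpha/4)^j$, so $\log(1/q_j)\le Cj^\gamma$. Lemma 4(i), with $\omega=C\log n$, shows that $\Lambda_n$ contains all positive integers $j\le c(\log n)^{1/\gamma}$. By the other two parts of that lemma, $N_n\ge c(\log n)^{2/\gamma-1}$, whereas $\log\sigma_n=O(\log\log n)$. Theorem 3(ii) applies.

If $\inf_jj!\psi(j)>0$, then $\log(1/q_j)\le Cj\log(2j)$. The same argument shows that $\Lambda_n$ contains all positive integers $j\le c\log n/\log\log n$, and Lemma 4(iii) gives the bound on $\sigma_n$.

(ii) Write $m=m_n$, which tends to infinity, and let $n$ be large. For $j>m$ we have $nq_j\le nq_{m+1}<e^{m+1}$. By Lemma 4(ii), each block then contains at most $m+2$ points of $\Lambda_n$, so (5) gives $\sigma_n\le Cm$.

For $j\le m$ we have $q_j\ge q_m$, and hence $\log(nq_j)\ge m$. Lemma 4(i), with $\omega=Cm$, shows that $\Lambda_n$ contains all positive integers $j\le cm$. Lemma 4(iii) now gives $\sigma_n\ge cm$ and $N_n\ge cm$, and Theorem 3(ii) applies. □

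REMARK. Both parts cover the families of Example 1. There $m_n\sim\log n/\log\log n$ in the Poisson case and $m_n\sim\log n$ in the other two, in agreement with the rates quoted in Section 1. The upper bounds in Theorem 3 and Corollary 1 do not use (2).

We end with Example 2, in which $\sigma_n$ can be evaluated although infinitely many coefficients may vanish.

**Corollary 2** *Consider Example 2 and put $\ell=\log n/\log\log n$. For every $a\in(0,\alpha)$ the following hold.*

(i) *If $S$ has natural density $\rho>0$, then*

$$R_n\sim\kappa_s^2M^2a^{2s}\,[(\alpha/a)^{1/\rho}-1]^s\,\ell^{-2s}.$$

(ii) *If $S$ is the set of primes, then*

$$R_n\sim\kappa_s^2M^2a^{2s}\,\ell^{-2s\sqrt{a/\alpha}}.$$

PROOF. On $S$ we have $\log(1/q_j)=j\log j+O(j)$. We claim that for each $\varepsilon\in(0,1)$ and all large $n$,

$$S\cap[1,(1-\varepsilon)\ell]\subset\Lambda_n\subset S\cap[1,(1+\varepsilon)\ell]. \tag{17}$$

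The second inclusion holds because (6) implies $nq_j\ge1$ on $\Lambda_n$. It gives $T_n(\sigma)\le2\ell/\sigma$, and so $\sigma_n\le C\ell$. With $\omega=C\ell$, the threshold in Lemma 4(i) is $O(\ell)=o(\log n)$, uniformly for $j\le\ell$. On the other hand, $\log(nq_j)\ge(\varepsilon/2)\log n$ on the first set in (17). This proves the claim.

In case (i), (17) gives $T_n(u\ell)\to\rho\log(1+u^{-2})$ for each $u>0$. Thus $\sigma_n/\ell\to[(\alpha/a)^{1/\rho}-1]^{-1/2}$ and $N_n\ge c\ell$. Theorem 3(ii) gives the result.

In case (ii), we use the estimate

$$\Sigma(x):=\sum_{p\le x}\frac1p=\log\log x+c_0+O(\log^{-2}x),\qquad x\ge2, \tag{18}$$

where $p$ runs over the primes and $c_0$ is a constant [Rosser and Schoenfeld (1962)]. Put $\gamma=\sqrt{a/\alpha}$ and $\sigma=u\ell^\gamma$, with $u>0$ fixed. Let $Y$ have the symmetric distribution function $1/(1+e^{-2y})$, so that $P(\sigma e^Y<p)=p^2/(p^2+\sigma^2)$. By (17) and (18),

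$$T_n(\sigma)=\sum_{p\le\ell}\frac{2p}{p^2+\sigma^2}+o(1/\log\ell)=2E[\Sigma(\ell)-\Sigma(\sigma e^Y)]^++o(1/\log\ell).$$

The event $|Y|>\sqrt{\log\ell}$ contributes $O(e^{-2\sqrt{\log\ell}}\log\log\ell)=o(1/\log\ell)$. On its complement, $\sigma e^Y<\ell$ for large $n$, and

$$\Sigma(\sigma e^Y)=\log\log\sigma+c_0+Y/\log\sigma+O((1+Y^2)/\log^2\ell).$$

Using the symmetry of $Y$ and $t_0=-2\log\gamma$, we get

$$T_n(\sigma)=2\log\frac{\log\ell}{\log\sigma}+o(1/\log\ell)=t_0-\frac{2\log u+o(1)}{\gamma\log\ell}.$$

Since $1/\sigma=o(1/\log\ell)$, it follows that $\sigma_n\sim\ell^\gamma$. The primes in $[\sigma_n,2\sigma_n]$ belong to $\Lambda_n$, so the prime number theorem gives $N_n\ge c\sigma_n/\log\sigma_n$. Theorem 3(ii) completes the proof. □

REMARK. Corollary 2 remains true if each zero coefficient is replaced by $\exp(-e^j)$. The additional members of $\Lambda_n$ are then at most $2\log\log n$, and they change $T_n(\sigma)$ by $O((\log\log n)^2/\sigma^2)$, which is negligible above. So the dependence of the exponent on $a$ also occurs when all coefficients are positive, as in the model of Loh (1992). In this version of (ii), with $s=1$, the bound $R_n=O(1/\log n)$ holds exactly when $a>\alpha/4$.

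## 5 Appendix

PROOF OF LEMMA 2. Choose a real even function $\rho$ such that $\rho^*$ is smooth, nonnegative, compactly supported in $(-1,1)$ and equal to $1$ near $0$. The functions $\rho_l=(-1)^l\rho^{(l)}/l!$ satisfy $\int y^m\rho_l=\delta_{lm}$. In particular $\rho\in\mathcal K$, so $\kappa_s<\infty$. We take $k_l=\rho_l$ for $l\ge1$.

Let $k\in\mathcal K$ be nearly optimal in (8). For $0<r<1$, the function

$$(1-r)k((1-r)y)\rho(ry)/\rho(0)$$

has a smooth Fourier transform with compact support in $(-1,1)$. As $r\to0$, its moments of order at most $d$ and its absolute moment of order $s$ converge to those of $k$, by a change of variable and dominated convergence. Subtracting $o(1)$ multiples of $\rho_0,\ldots,\rho_d$ restores the moment conditions and produces $k_0$. This proves (i).

Let $\mathcal V$ be the space of real Schwartz functions whose Fourier transforms have compact support disjoint from $[-1,1]$, and put

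$$\kappa'=\sup\{v(0):v\in\mathcal V,\ [v]\le1\}>0 .$$

For $k\in\mathcal K$ and $v\in\mathcal V$, Parseval's identity gives $\int kv=0$. Hence $v(0)=-\int k(v-P_v)$, and so $\kappa'\le\kappa_s$. It remains to prove the reverse inequality.

Let $\mathcal Y$ be the disjoint union of $(-\infty,0]$ and $[0,\infty)$. Since $d<s\le d+1$, the map $Jf=(f-P_f)/|y|^s$, extended by its one-sided limits at $0$, sends the Schwartz space continuously into $C_0(\mathcal Y)$. On $\mathcal V$ we have $|v(0)|\le\kappa'\|Jv\|_\infty$. The Hahn–Banach and Riesz theorems give a real measure $\mu$ on $\mathcal Y$, of total variation at most $\kappa'$, with $v(0)=\int Jv\,d\mu$ for all $v\in\mathcal V$.

The tempered distribution

$$\langle k,f\rangle=f(0)-\int Jf\,d\mu$$

annihilates $\mathcal V$. Its Fourier transform is therefore supported in $[-1,1]$, so $k$ is a smooth function. Test functions supported away from $0$ show that $\int|y|^s|k|\le\kappa'$.

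Finally take $f(y)=y^m\chi(y/r)$, where $m\le d$ and $\chi$ is smooth, compactly supported and equal to $1$ near $0$. As $r\to\infty$, we have $\|Jf\|_\infty\to0$, and hence $\int y^mk=\delta_{m0}$. Thus $k\in\mathcal K$ and $\kappa_s\le\kappa'$. This proves (ii) and the positivity of $\kappa_s$. □

PROOF OF LEMMA 3. We drop the subscript $\Gamma$. For $z=x+i\omega$ with $x\ge0$,

$$-\log|B(z)|=\sum_{\lambda\in\Gamma}\operatorname{artanh}\frac{2\lambda x}{\lambda^2+x^2+\omega^2}.$$

We have $r\le\operatorname{artanh}r\le r/\sqrt{1-r^2}$ for $0\le r<1$, and

$$(\lambda^2+x^2+\omega^2)^2-4\lambda^2x^2\ge(\lambda^2+\omega^2-x^2)^2 .$$

It follows that

$$xT(|z|)\le-\log|B(z)|\le xT\big(\sqrt{\omega^2-x^2}\big), \tag{19}$$

where the second inequality requires $|\omega|>x$.

Fix $\xi$ in the support of $\nu$. Let $w_\xi$ be the function (9) with $k(y)$ replaced by $e^{i\xi y}$, and let $\tilde w_\xi=\mathcal B^{-1}w_\xi$. Since

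$$\mathcal Lw_\xi(z)=\sigma^{-1}\sqrt{2\pi L}\,\exp\{-zt_1+L(z/\sigma-i\xi)^2/2\},$$

Fourier inversion gives, for $0\le l\le m$,

$$\tilde w_\xi^{(l)}(t)=\frac{\sigma^l}i\sqrt{\frac L{2\pi}}\int_{-i\infty}^{i\infty}\zeta^le^{\sigma\zeta t}H(\zeta)e^{L(\zeta-i\xi)^2/2}\,d\zeta, \tag{20}$$

where $H(\zeta)=e^{-\sigma\zeta t_1}/B(\sigma\zeta)=e^{-\sigma\zeta t_1}B(-\sigma\zeta)$. The poles of $H$ lie on the positive real axis, and $|H|=1$ on the imaginary axis.

In case (i), consider the rectangle

$$\{\zeta=-x+i\omega:\ 0\le x\le\eta,\ |\omega|\le1-\eta\},$$

which lies in the closed unit disc. In case (ii), consider the two half-strips

$$\{\zeta=x+i\omega:\ 0\le x\le\eta,\ |\omega|\ge1+\eta\},$$

on which $\omega^2-x^2\ge1$. In either case $H$ is analytic on the region. By (19), the monotonicity of $T$ and the hypothesis on $T(\sigma)$, it satisfies $|H(\zeta)|\le e^{-Lx}$ there.

Move the contour in (20) across the region. In case (ii), the Gaussian factor justifies this at infinity. The new contour consists of part of the imaginary axis, two horizontal segments, and vertical parts on which $x=\eta$.

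On the first two kinds of piece, $|\omega-\xi|\ge2\eta\ge2x$ and $|H|\le1$. On the vertical parts, $|H|\le e^{-L\eta}$. As $\operatorname{Re}(\zeta-i\xi)^2=x^2-(\omega-\xi)^2$, we have on the whole contour

$$\big|H(\zeta)e^{L(\zeta-i\xi)^2/2}\big|\le e^{-\eta^2L}e^{-(\omega-\xi)^2/8}. \tag{21}$$

Let $W=[-2/\sigma,\infty)$ in case (i) and $W=(-\infty,2/\sigma]$ in case (ii). For $x>0$, the norm of $t\mapsto e^{\sigma\zeta t}$ in $L^2(W)$ is $e^{2x}(2\sigma x)^{-1/2}$, and $x^{-1/2}$ is integrable on $(0,\eta)$. Apply Minkowski's inequality to the pieces off the imaginary axis, and Plancherel's identity to the part on it. With (21) and $L\le\sigma$, this yields

$$\|\tilde w_\xi^{(l)}\|_{L^2(W)}\le C\sigma^l(L/\sigma)^{1/2}e^{-\eta^2L}\le C\sigma^le^{-\eta^2L}. \tag{22}$$

Integration with respect to $\nu$ gives the same bound for the real function $\tilde w=\mathcal B^{-1}w$.

Fix a smooth $\chi$ with values in $[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $f(t)=\chi(-\sigma t)\tilde w(t)$ in case (i) and $f(t)=\chi(\sigma t)\tilde w(t)$ in case (ii). Then $f$ vanishes where required, and

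$$\|f\|_2\le\|\tilde w\|_2=\|w\|_2\le C .$$

The difference $\tilde w-f$ is supported in $W$. By unitarity, Leibniz's rule and (22),

$$\|w-\mathcal Bf\|_{H^m}=\|\tilde w-f\|_{H^m}\le C\sigma^me^{-\eta^2L}.\qquad\square$$

PROOF OF LEMMA 4. (i) If $j\notin\Lambda_n$, then (7) gives

$$\log(nq_j)\le2\sum_{\lambda\in\Lambda_n}\log\frac{\lambda+j}{|\lambda-j|}.$$

For $\lambda>\omega\ge2j$, the summand is at most $3j/\lambda\le6j\lambda/(\lambda^2+\omega^2)$. These terms therefore add up to at most $3jT_n(\omega)\le3jt_0$. With $m=\lfloor\omega\rfloor$, the other terms add up to at most

$$\log\prod_{1\le\lambda\le m,\ \lambda\ne j}\frac{\lambda+j}{|\lambda-j|}=\log\Big[\frac12\binom{m+j}j\binom mj\Big]\le2j\log(4\omega/j),$$

where we used $\binom mj\le(em/j)^j$. This contradicts the hypothesis.

(ii) If the block contains $r$ points of $\Lambda_n$, then (6) gives $1\le nq_j9^{-(r-1)}$. This proves the first assertion. Since $q_j\le1$, (5) and (16) then give $t_0\sigma_n\le13+12\log n$.

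(iii) The total decrease of $\lambda\mapsto2\lambda/(\lambda^2+\sigma_n^2)$ on $[0,\infty)$ is $1/\sigma_n$. Comparing the sum with an integral, we obtain

$$t_0\ge\sum_{j=1}^J\frac{2j}{j^2+\sigma_n^2}+\frac1{\sigma_n}\ge\int_0^J\frac{2\lambda\,d\lambda}{\lambda^2+\sigma_n^2}=\log(1+J^2/\sigma_n^2).$$

Thus $\sigma_n\ge cJ$. Each $j\le J$ consequently contributes at least $cj/\sigma_n$ to $N_n$, and so $N_n\ge cJ^2/\sigma_n$. □
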